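# A Short Proof of the Limit Theorems for Rank Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pohle, Wermuth and Weiß (2025) show that five classical rank correlations are asymptotically normal for absolutely regular time series, with or without ties, and that their asymptotic variances can be estimated consistently. Their proof relies on a central limit theorem for dependent U-statistics and on an invariance principle for empirical processes. We replace both by one short counting lemma on the mean of a V-statistic. No higher-order Hoeffding projections and no uniform convergence are needed, and the only central limit theorem we quote is Lindeberg's. The proof works under weaker conditions on the mixing rate and on the lag window.

## 1 Introduction

Rank correlations describe dependence without moment conditions and apply to continuous, discrete and ordinal data alike. A confidence interval for such a coefficient requires two results: a limiting distribution and a consistent estimator of its variance.

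Extending work of Hoeffding (1948) and Dehling et al. (2017), Pohle, Wermuth and Weiß (2025), henceforth PWW, obtain both results for Kendall's $\tau$, Spearman's $\rho$, Goodman-Kruskal's $\gamma$, Kendall's $\tau_b$ and grade correlation $\rho_b$. Their main theorem consists of their Propositions 5.2 and 5.4 for time series, which cover iid data as a special case. For normality, they invoke the theorem of Denker and Keller (1983) and extend it to vectors of U-statistics of unequal orders. For variance estimation, they invoke the invariance principle of Doukhan et al. (1995), with an additional argument for $\rho$.

The shortest route to normality that we know from the literature goes back to Yoshihara (1976) and Arcones (1995, 1998); see Giraudo (2026) for a recent account. It expands the statistic into its Hoeffding projections of all orders. The second moment of each projection is then bounded by locating an index that is far from its neighbours. Variance estimation is a separate task. Dehling et al. (2017), Fischer (2017) and Tsyawo (2026) treat it under regularity conditions on the kernel, building on de Jong and Davidson (2000). Bücher and Kojadinovic (2016) handle estimated projections for kernels of order two under faster mixing.

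Our proof rests on one observation, Lemma A.1. If a bounded function has mean zero under independence, then its V-statistic has mean $O(1/n)$. If the mean is still zero when one pair of arguments is allowed to be dependent, this improves to $o(1/n)$. We apply the lemma to two squared errors, both of which are V-statistics themselves. Firstly, the $o(1/n)$ bound disposes of the entire linearization error at once. Secondly, the $O(1/n)$ bound controls the error of the estimated linear terms, averaged over the sample points, which is all that the variance estimator requires. Neither step depends on the order or the form of the kernel, so ties and Spearman's $\rho$ need no special treatment.

Several ingredients are borrowed. Sorting time indices and decoupling across their gaps is the technique of Yoshihara and Arcones, with a precursor in Sen (1963). Writing the whole linearization error as one statistic is familiar from the iid case (Serfling, 1980, Section 5.3). The comparison with an infeasible variance estimator follows Dehling et al. (2017) and PWW. Our contribution is the formulation of Lemma A.1 and its use for both halves of the theorem. As by-products, we confirm the conjecture of PWW that the lag window need not have bounded support, and we correct a sign in two of their variance formulas.

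Sections 2 and 3 define the coefficients and their estimators. Sections 4 and 5 state the results for iid data and for time series, and Section 6 concludes. Appendix A contains the counting lemma and, for completeness, the classical central limit theorem for sample means. Appendix B proves the results of the main text.

## 2 Rank Correlations

Let $Z=(X,Y)$ have an arbitrary distribution $F$ on $\mathbb R^2$, and let primes denote independent copies. With $H=(1+\operatorname{sgn})/2$, the mid-distribution functions are
$$G_X(x)=\mathrm E[H(x-X)],\quad G_Y(y)=\mathrm E[H(y-Y)],\quad G_{X,Y}(x,y)=\mathrm E[H(x-X)H(y-Y)].$$
For points $z_a=(x_a,y_a)$, define
$$k^{(\tau)}(z_1,z_2)=\operatorname{sgn}(x_1-x_2)\operatorname{sgn}(y_1-y_2),\qquad k^{(\nu)}(z_1,z_2)=\mathbb 1(x_1=x_2\text{ or }y_1=y_2),$$
$$k^{(\rho)}(z_1,z_2,z_3)=\frac12\sum_{(a,b,c)}\operatorname{sgn}(x_a-x_b)\operatorname{sgn}(y_a-y_c),$$
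where $(a,b,c)$ runs through the permutations of $(1,2,3)$. Replacing each $y$ by $x$ in $k^{(\tau)}$ and $k^{(\rho)}$ gives $k^{(\tau_X)}$ and $k^{(\rho_X)}$, and similarly for $Y$.

We thus have seven bounded symmetric kernels $k^{(l)}$ of orders $r^{(l)}\in\{2,3\}$, indexed by
$$l\in\mathcal L=\{\tau,\tau_X,\tau_Y,\rho,\rho_X,\rho_Y,\nu\}.$$
Let $\theta^{(l)}$ be the mean of $k^{(l)}$ when its arguments are iid with distribution $F$. We write $\tau$ for $\theta^{(\tau)}$, and so on. Then $\tau$ is Kendall's coefficient, and
$$\rho=3\,\mathrm E[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y'')]=12\,\mathrm E\big[(G_X(X)-\tfrac12)(G_Y(Y)-\tfrac12)\big]\tag{1}$$
is Spearman's. The generalized rank correlations are
$$\gamma=\frac{\tau}{1-\nu},\qquad \tau_b=\frac{\tau}{\sqrt{\tau_X\tau_Y}},\qquad \rho_b=\frac{\rho}{\sqrt{\rho_X\rho_Y}}.\tag{2}$$

We drop the superscript $(l)$ when a statement applies to all seven kernels. The linear term of a kernel is
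$$k_1(z)=\int k(z,z_2,\dots,z_r)\,dF(z_2)\cdots dF(z_r)-\theta .$$
It is bounded and satisfies $\mathrm E[k_1(Z)]=0$. The following explicit forms are those of PWW.

**Lemma 2.1.** *For every $F$,*
$$\begin{aligned}
k_1^{(\tau)}(x,y)&=4G_{X,Y}(x,y)-2G_X(x)-2G_Y(y)+1-\tau,\\
k_1^{(\rho)}(x,y)&=4\big(\mathrm E[G_{X,Y}(x,Y)]+\mathrm E[G_{X,Y}(X,y)]+G_X(x)G_Y(y)-G_X(x)-G_Y(y)\big)+1-\rho,\\
k_1^{(\nu)}(x,y)&=\mathrm P(X=x)+\mathrm P(Y=y)-\mathrm P(X=x,Y=y)-\nu,\\
k_1^{(\tau_X)}(x,y)&=1-\mathrm P(X=x)-\tau_X,\qquad\ \ \tau_X=1-\mathrm P(X=X'),\\
k_1^{(\rho_X)}(x,y)&=1-\mathrm P(X=x)^2-\rho_X,\qquad \rho_X=1-\mathrm P(X=X'=X''),
\end{aligned}$$
*and likewise for $\tau_Y$ and $\rho_Y$.*

Like PWW, we assume $\nu<1$ throughout. Since $\rho_X\ge\tau_X\ge1-\nu$, and likewise for $Y$, all denominators in (2) are then positive.

## 3 Empirical Rank Correlations

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be the observations and $\widehat F$ their empirical distribution. For a bounded measurable function $g$ of $d$ arguments, not necessarily symmetric, the V-statistic is
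$$V_n(g)=n^{-d}\sum_{i_1,\dots,i_d=1}^n g(Z_{i_1},\dots,Z_{i_d}).$$

We use the estimators of PWW. For the kernels of order two, $\widehat\theta$ is the average of $k(Z_i,Z_j)$ over $i\ne j$. Empirical Spearman's $\rho$ is (1) evaluated at $\widehat F$, so it equals $V_n(k^{(\rho)})$, and the same applies to $\widehat\rho_X$ and $\widehat\rho_Y$. In all seven cases,
$$|\widehat\theta-V_n(k)|\le 2/n.\tag{3}$$
Substitution into (2) gives $\widehat\gamma$, $\widehat\tau_b$ and $\widehat\rho_b$, defined arbitrarily if a denominator vanishes.

PWW estimate $k_1$ by inserting $\widehat F$ and $\widehat\theta$ into the formulas of Lemma 2.1. That lemma also holds for the distribution $\widehat F$, so their estimator is
$$\widehat k_1(z)=V_n\big(k(z,\cdot)\big)-\widehat\theta.\tag{4}$$

## 4 Asymptotic Theory: IID Data

**Assumption 1.** The $Z_i$, $i\in\mathbb Z$, are iid with distribution $F$.

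### 4.1 Asymptotic Distributions

For $l,m\in\mathcal L$ and $h\in\mathbb Z$, put
$$\alpha_{lm}(h)=\mathrm E\big[k_1^{(l)}(Z_0)\,k_1^{(m)}(Z_h)\big],\qquad \sigma_{lm}=r^{(l)}r^{(m)}\sum_{h\in\mathbb Z}\alpha_{lm}(h),\qquad\sigma_l^2=\sigma_{ll}.\tag{5}$$
Under Assumption 1, only the term $h=0$ contributes. Normal limits are allowed to be degenerate.

**Proposition 4.1 (Asymptotic Distribution).** *Under Assumption 1,*
$$\sqrt n\,\big(\widehat\theta^{(l)}-\theta^{(l)}\big)_{l\in\mathcal L}\xrightarrow{d}\mathcal N\big(0,(\sigma_{lm})_{l,m\in\mathcal L}\big).$$
*For each $\delta\in\{\tau,\rho,\gamma,\tau_b,\rho_b\}$, the estimator $\widehat\delta$ is consistent and $\sqrt n(\widehat\delta-\delta)\xrightarrow{d}\mathcal N(0,\sigma_\delta^2)$. Here $\sigma_\tau^2$ and $\sigma_\rho^2$ are given by (5),*
$$\sigma_\gamma^2=\frac{\sigma_\tau^2+2\gamma\sigma_{\tau\nu}+\gamma^2\sigma_\nu^2}{(1-\nu)^2},\tag{6}$$
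$$\sigma_{\tau_b}^2=\frac1{\tau_X\tau_Y}\left[\sigma_\tau^2-\tau\Big(\frac{\sigma_{\tau\tau_X}}{\tau_X}+\frac{\sigma_{\tau\tau_Y}}{\tau_Y}\Big)+\frac{\tau^2}4\Big(\frac{\sigma_{\tau_X}^2}{\tau_X^2}+\frac{2\sigma_{\tau_X\tau_Y}}{\tau_X\tau_Y}+\frac{\sigma_{\tau_Y}^2}{\tau_Y^2}\Big)\right],\tag{7}$$
*and $\sigma^2_{\rho_b}$ is (7) with every $\tau$ replaced by $\rho$.*

For both $\tau_b$ and $\rho_b$, PWW (Proposition 4.3) print a minus sign inside the first round bracket of (7). This is a slip, as the gradient in their own proof yields the plus sign. For a check, let $X=Y$ be Bernoulli with parameter $1/3$. Then $\widehat\tau_b=1$ with probability tending to one. Formula (7) gives zero, whereas the minus sign would give $2\sigma_\tau^2/\tau^2>0$.

### 4.2 Variance Estimation

For $|h|<n$, let
$$\widehat\alpha_{lm}(h)=\frac1n\sum_{i:\ 1\le i,\,i+h\le n}\widehat k_1^{(l)}(Z_i)\,\widehat k_1^{(m)}(Z_{i+h}).$$

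**Proposition 4.2 (Consistency of Variance Estimator).** *Under Assumption 1, $r^{(l)}r^{(m)}\widehat\alpha_{lm}(0)\xrightarrow{p}\sigma_{lm}$ for all $l,m\in\mathcal L$.*

## 5 Asymptotic Theory: Time Series

For a strictly stationary process and $h\ge1$, the absolute regularity coefficient $\beta_h$ is the total variation distance between the joint law of $\big((Z_i)_{i\le0},(Z_i)_{i\ge h}\big)$ and the product of its two marginals (Doukhan, 1994, Section 1.1). The distance is the supremum over events, so $\beta_h\le 1$. We set $\beta_0=1$. The sequence $(\beta_h)$ is nonincreasing.

**Assumption 2.** The process $(Z_i)_{i\in\mathbb Z}$ is strictly stationary with marginal distribution $F$, and $\sum_h\beta_h<\infty$.

Assumption 1 is a special case. So is the assumption of PWW, who require $\sum_h\beta_h^{\kappa}<\infty$ for some $\kappa\in(0,1)$.

### 5.1 Asymptotic Distributions

**Proposition 5.1 (Asymptotic Distribution, Time Series Case).** *Under Assumption 2, the series in (5) converge absolutely, and all conclusions of Proposition 4.1 hold.*

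### 5.2 Variance Estimation

Given deterministic weights $w_n(h)$, define
$$\widehat\sigma_{lm}=r^{(l)}r^{(m)}\sum_{|h|<n}w_n(h)\,\widehat\alpha_{lm}(h).$$

**Assumption 3 (Weights).** We have $|w_n(h)|\le1$, $w_n(h)\to1$ for every fixed $h$, and $\sum_{|h|<n}|w_n(h)|=o(\sqrt n)$.

**Proposition 5.2 (Consistency of Variance Estimator).** *Under Assumptions 2 and 3, $\widehat\sigma_{lm}\xrightarrow{p}\sigma_{lm}$ for all $l,m\in\mathcal L$.*

By continuity, the plug-in versions of (6) and (7) are consistent too. The usual confidence intervals and tests are therefore asymptotically valid whenever $\sigma_\delta^2>0$.

PWW take $w_n(h)=w(h/(b_n+1))$ with $b_n\to\infty$ and $b_n=o(\sqrt n)$. Their window $w$ is continuous, symmetric and supported on $[-1,1]$, with $|w|\le w(0)=1$. These weights satisfy Assumption 3. Instead of bounded support, it is enough that $|w(x)|\le\phi(|x|)$ for a nonincreasing integrable $\phi$, a condition also used by Dehling et al. (2017). Indeed,
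$$\sum_h|w_n(h)|\le1+2(b_n+1)\int_0^\infty\phi(x)\,dx=o(\sqrt n).$$
This confirms the conjecture in Section 5.3 of PWW.

### 5.3 Variance Formulas under Independence

Let $\rho_X(h)$ be Spearman's $\rho$ of the pair $(X_0,X_h)$, and define $\rho_Y(h)$ in the same way. The next result recovers Corollaries 4.5, 4.6 and 5.5 of PWW.

**Corollary 5.3.** *Suppose that Assumption 2 holds and that the processes $(X_i)$ and $(Y_i)$ are independent. With $S=\sum_{h\in\mathbb Z}\rho_X(h)\rho_Y(h)$,*
$$\sigma_\tau^2=\frac{4S}9,\qquad\sigma_\rho^2=S,\qquad\sigma_\gamma^2=\frac{4S}{9\tau_X^2\tau_Y^2},\qquad\sigma_{\tau_b}^2=\frac{4S}{9\tau_X\tau_Y},\qquad\sigma_{\rho_b}^2=\frac S{\rho_X\rho_Y}.$$
*For iid data, $S=\rho_X\rho_Y$.*

## 6 Conclusion

The linearization error of a rank correlation and the plug-in error of its variance estimator are governed by the same count of index tuples. The arguments use only boundedness and symmetry of the kernels, so they apply to smooth functions of any bounded V-statistics. They depend on absolute regularity through the total variation bound (A.1), and they do not cover processes that are only strongly mixing.

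## Appendix A: Asymptotic Theory for V-Statistics under Weak Dependence

Assumption 2 is in force in both appendices. The letter $C$ denotes constants that depend neither on $n$ nor on any lag or time index.

Let $A$ be a function of $(Z_i)_{i\le t}$ and $B$ a function of $(Z_i)_{i\ge t+h}$, where $h\ge0$. Let $B^*$ be a copy of $B$ that is independent of $A$. By the definition of $\beta_h$, every bounded measurable $f$ satisfies
$$\big|\mathrm E[f(A,B)]-\mathrm E[f(A,B^*)]\big|\le2\|f\|_\infty\,\beta_h.\tag{A.1}$$
We call this replacement a *cut* at a gap of length $h$. Several cuts can be made from left to right, conditioning each time on the independent pieces already split off, and their errors add up. For bounded real $A$ and $B$, (A.1) gives
$$|\operatorname{Cov}(A,B)|\le2\|A\|_\infty\|B\|_\infty\,\beta_h.\tag{A.2}$$

We say that $W_1,\dots,W_d$ are *independent except for one pair* if, for some $a\neq b$, the vector $(W_a,W_b)$ and the other $d-2$ variables are mutually independent.

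**Lemma A.1 (Mean of a V-Statistic).** *Let $g$ be a bounded measurable function of $d\ge3$ arguments, and let $W_1,\dots,W_d$ stand for random variables that each have distribution $F$.*

*(i) If $\mathrm E[g(W_1,\dots,W_d)]=0$ when the $W_a$ are independent, then $\mathrm E[V_n(g)]=O(1/n)$.*

*(ii) If $\mathrm E[g(W_1,\dots,W_d)]=0$ whenever the $W_a$ are independent except for one pair, then $\mathrm E[V_n(g)]=o(1/n)$.*

*Proof.* Sort an index tuple $(i_1,\dots,i_d)$ and consider the $d-1$ gaps between consecutive entries, including gaps of length zero. The sorted tuple is determined by $d$ numbers, namely its first entry and its gaps, and each of these takes at most $n$ values. At most $d!$ tuples have the same sorted version.

(i) Let $h$ be the smallest gap, and cut at every gap. The arguments become independent, so $|\mathrm E[g(Z_{i_1},\dots,Z_{i_d})]|\le C\beta_h$. At most $Cn^{d-1}$ tuples have a gap equal to $h$. Hence $|\mathrm E[V_n(g)]|\le Cn^{-1}\sum_h\beta_h$.

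(ii) Let $h$ be the second smallest gap, counted with multiplicity, and cut at every gap except one smallest. The arguments become independent except for one pair, so again $|\mathrm E[g(Z_{i_1},\dots,Z_{i_d})]|\le C\beta_h$. At most $C(h+1)n^{d-2}$ tuples have one gap equal to $h$ and another in $\{0,\dots,h\}$. Hence
$$n\,|\mathrm E[V_n(g)]|\le C\sum_{h=0}^{n-1}\frac{h+1}n\,\beta_h,$$
which tends to zero by dominated convergence. ∎

The next lemma is a case of the classical theorem of Ibragimov (1962). We include the standard proof by Bernstein's blocks, since it uses only the same cuts.

**Lemma A.2 (Sample Means).** *Let $\xi_i=f(Z_i)$ be bounded with mean zero. Then $n^{-1/2}\sum_{i=1}^n\xi_i\xrightarrow{d}\mathcal N(0,s^2)$, where $s^2=\sum_{h\in\mathbb Z}\mathrm E[\xi_0\xi_h]$.*

*Proof.* By (A.2), a sum of $M$ distinct terms $\xi_i$ has variance at most $CM$, and $\operatorname{Var}(\xi_1+\dots+\xi_p)/p\to s^2$. This settles the case $s=0$, so let $s>0$.

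Since $(\beta_h)$ is monotone and summable, $h\beta_h\to0$. We can therefore let $\varepsilon=\varepsilon_n\to0$ so slowly that $q=\lceil\varepsilon^2\sqrt n\rceil\to\infty$ and $q\beta_q\le\varepsilon^4$. Put $p=\lceil\varepsilon\sqrt n\rceil$, and take $N=\lfloor n/(p+q)\rfloor$ blocks of $p$ consecutive indices, separated by $q$ omitted indices.

As $Np/n\to1$, the terms outside the blocks sum to $o_p(\sqrt n)$. Cutting between the blocks changes their joint law in total variation by at most $N\beta_q\le q\beta_q/\varepsilon^3\le\varepsilon$. The resulting independent block sums are bounded by $Cp=o(\sqrt n)$, and their total variance is $n(s^2+o(1))$. Lindeberg's theorem completes the proof. ∎

## Appendix B: Proofs

**Proof of Lemma 2.1.** Since $\operatorname{sgn}=2H-1$,
$$K(x,y):=\mathrm E[\operatorname{sgn}(x-X)\operatorname{sgn}(y-Y)]=4G_{X,Y}(x,y)-2G_X(x)-2G_Y(y)+1,$$
which gives $k_1^{(\tau)}$. Grouping the six terms of $k^{(\rho)}$ according to whether $a$, $b$ or $c$ equals 1, we get
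$$k_1^{(\rho)}(x,y)+\rho=(2G_X(x)-1)(2G_Y(y)-1)+\mathrm E[K(x,Y)]+\mathrm E[K(X,y)].$$
This is the stated formula, because $\mathrm E[G_X(X)]=\mathrm E[H(X-X')]=1/2$, and likewise for $Y$.

The formulas for $\nu$ and $\tau_X$ follow directly from their kernels, the latter being $1-\mathbb 1(x_1=x_2)$. Finally, $k^{(\rho_X)}$ is the sum over $a$ of $\operatorname{sgn}(x_a-x_b)\operatorname{sgn}(x_a-x_c)$, where $b,c$ are the other two indices. The three terms are $1,-1,1$ for distinct values and $0,0,1$ if exactly two values agree. They all vanish if the three values agree. Thus $k^{(\rho_X)}=1-\mathbb 1(x_1=x_2=x_3)$, which gives the last line. ∎

**Proof of Propositions 4.1 and 5.1.** The series in (5) converge absolutely by (A.2). For any of the seven kernels, put
$$e(z_1,\dots,z_r)=k(z_1,\dots,z_r)-\theta-\sum_{a=1}^rk_1(z_a).$$
By symmetry and the definition of $k_1$, integrating any $r-1$ arguments of $e$ with respect to $F$ gives zero.

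We have $V_n(e)^2=V_n(g)$ for the function $g(\mathbf z,\mathbf z')=e(\mathbf z)e(\mathbf z')$ of $2r$ arguments. Suppose that these arguments have distribution $F$ and are independent except for one pair. One of the two factors contains at most one member of the pair. That factor has $r-1$ arguments which are iid and independent of all the others, and integrating them out gives zero. Lemma A.1(ii) therefore yields $\mathrm E[V_n(e)^2]=o(1/n)$. Together with (3), this gives
$$\sqrt n\,(\widehat\theta-\theta)=\frac r{\sqrt n}\sum_{i=1}^nk_1(Z_i)+o_p(1).$$

Joint normality follows from the Cramér–Wold device and Lemma A.2, applied to linear combinations of the functions $r^{(l)}k_1^{(l)}$. The gradients of $\gamma$ in $(\tau,\nu)$ and of $\tau_b$ in $(\tau,\tau_X,\tau_Y)$ are
$$\frac{1}{1-\nu}\,(1,\gamma)\qquad\text{and}\qquad\frac1{\sqrt{\tau_X\tau_Y}}\Big(1,-\frac\tau{2\tau_X},-\frac\tau{2\tau_Y}\Big),$$
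and that of $\rho_b$ is analogous. The delta method gives the remaining limits, with variances (6) and (7). These limits imply consistency. ∎

**Proof of Propositions 4.2 and 5.2.** Fix $l,m$ and omit them as subscripts. Write $u_i=k_1^{(l)}(Z_i)$ and $v_i=k_1^{(m)}(Z_i)$, and let $\widehat u_i,\widehat v_i$ be their estimates from (4). All these variables are uniformly bounded. Let $\widetilde\alpha(h)$ be $\widehat\alpha(h)$ with $u_i,v_i$ in place of $\widehat u_i,\widehat v_i$.

*The plug-in error.* For any of the seven kernels, put
$$f(z;z_1,\dots,z_r)=k(z,z_2,\dots,z_r)-k(z_1,\dots,z_r)-k_1(z).$$
By (3) and (4), $\widehat k_1(z)-k_1(z)$ differs from $V_n(f(z;\cdot))$ by at most $2/n$. Moreover,
$$\frac1n\sum_{i=1}^nV_n\big(f(Z_i;\cdot)\big)^2=V_n(g),\qquad\text{where }g(z,\mathbf z,\mathbf z')=f(z;\mathbf z)f(z;\mathbf z').$$
For each fixed $z$, the function $f(z;\cdot)$ has mean zero under iid arguments, and hence so does $g$. By Lemma A.1(i), the last display has mean $O(1/n)$. The Cauchy–Schwarz inequality now gives, for all $|h|<n$,
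$$\mathrm E|\widehat\alpha(h)-\widetilde\alpha(h)|\le C\,\mathrm E\Big[\frac1n\sum_{i=1}^n\big(|\widehat u_i-u_i|+|\widehat v_i-v_i|\big)\Big]\le\frac C{\sqrt n}.$$

*The sampling error.* Let $h\ge0$; for negative $h$, exchange $u$ and $v$. Put $\eta_j=u_jv_{j+h}-\alpha(h)$. Since $u_0$ and $\eta_j$ have mean zero,
$$\operatorname{Cov}(\eta_0,\eta_j)=\mathrm E[u_0v_h\eta_j]=\operatorname{Cov}(u_0,v_h\eta_j)=\operatorname{Cov}(u_0v_h,\eta_j).$$
For $0\le j<h$, (A.2) gives $|\operatorname{Cov}(u_0,v_h\eta_j)|\le C\beta_j$. For $j\ge h$, it gives $|\operatorname{Cov}(u_0v_h,\eta_j)|\le C\beta_{j-h}$. Consequently, uniformly in $h$,
$$\operatorname{Var}(\widetilde\alpha(h))\le\frac2n\sum_{j\ge0}|\operatorname{Cov}(\eta_0,\eta_j)|\le\frac Cn.$$

*Summation over the lags.* Since $\mathrm E[\widetilde\alpha(h)]=(1-|h|/n)\alpha(h)$, the two bounds combine to
$$\mathrm E\big|\widehat\alpha(h)-(1-|h|/n)\,\alpha(h)\big|\le C/\sqrt n\qquad\text{for all }|h|<n.$$
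The case $h=0$ proves Proposition 4.2. Under Assumption 3, we obtain
$$\mathrm E\Big|\widehat\sigma_{lm}-r^{(l)}r^{(m)}\sum_{|h|<n}w_n(h)(1-|h|/n)\,\alpha(h)\Big|\le\frac C{\sqrt n}\sum_{|h|<n}|w_n(h)|\to0.$$
The deterministic term on the left converges to $\sigma_{lm}$ by dominated convergence, which proves Proposition 5.2. ∎

**Proof of Corollary 5.3.** Independence gives $\tau=\rho=0$, $1-\nu=\tau_X\tau_Y$ and $G_{X,Y}=G_XG_Y$. By Lemma 2.1,
$$k_1^{(\tau)}(x,y)=k_1^{(\rho)}(x,y)=(2G_X(x)-1)(2G_Y(y)-1).$$
Independence of the two processes and (1) then yield $\alpha_{\tau\tau}(h)=\alpha_{\rho\rho}(h)=\rho_X(h)\rho_Y(h)/9$. Substituting into (5)–(7) gives the five variances. For iid data, only $\rho_X(0)\rho_Y(0)=\rho_X\rho_Y$ contributes to $S$. ∎
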